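# A SHORT PROOF OF DOKUCHAEV'S INTEGRAL ESTIMATE AND MAXIMUM PRINCIPLE FOR NONSMOOTH OPTIMAL-CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

UDC 517.977

**Introduction.** Let $y^{x,s}(t)$ solve the Cauchy problem

$$\frac{dy}{dt}=f(y,t),\qquad y(s)=x\in\mathbf R^n,\qquad s,t\in[0,T]. \tag{0.1}$$

The field $f$ is measurable, and it is bounded together with its first and second $x$-derivatives. Given a Lebesgue measurable function $\varphi$, put

$$V(x,s)=\int_s^T\varphi[y^{x,s}(t),t]\,dt. \tag{0.2}$$

Dokuchaev [1] showed that, with no smoothness of $\varphi$, this function is the generalized solution of a transport equation and satisfies

$$\|V(\cdot,s)\|_{L_2}\le \exp\Big(\int_s^T\delta_f(t)\,dt\Big)\int_s^T\|\varphi(\cdot,t)\|_{L_2}\,dt,\qquad \delta_f(t)=\frac12\sup_x|\operatorname{div}f(x,t)|. \tag{0.3}$$

From this he obtained his main theorem, a maximum principle for a merely measurable cost and a random initial state with density in $W_2^1(\mathbf R^n)$. (The bounds on $f$ are tacit in Part 1 of [1] and explicit in Part 2.)

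The proof in [1] rests on solvability theorems for stochastic evolution equations, energy inequalities, and a duality argument. Its longest step, Lemma 2.1 with Proposition 2.1, controls the change of the adjoint function under a needle variation by approximating both the cost and the initial density.

We know of no other proof in this generality. The closest later results assume more regularity. Pogodaev [2] treats a $C^1$ density and a terminal cost that is the indicator of a set with the interior ball property. Pogodaev and Staritsyn [3] derive optimality conditions for differentiable costs from an exact increment formula, which pairs the reference adjoint function with the perturbed distribution. Gaby and Ye [4] integrate the continuity equation across a needle, propagate the first variation of the density to the final time, and pair it with a differentiable adjoint function.

Below we reprove Theorems 1.1, 1.2, and 2.1 of [1] in full, under the same numbers, without using any result of [1]. In Part 1, one change of variables gives the estimate and solves both partial differential equations involved. This is the classical method of characteristics. In Part 2, we use the same pairing as [3], familiar from dynamic programming, and integrate across the needle as in [4]. The simplification comes from making the pairing only at the right end of the needle. The adjoint function is then never varied or differentiated, the cost is never smoothed, and a single density serves for needles of all lengths. The one-line estimate (2.7) takes the place of the longest step of [1].

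Mathematical expectation is denoted by $M$, and $C$ stands for constants depending only on the data.

**1. Estimates Along Trajectories.** Following [1], set

$$H^k=W_2^k(\mathbf R^n),\quad X^k=L^2([0,T]\to H^k),\quad X_1^0=L^1([0,T]\to H^0),\quad \mathscr C^0=C([0,T]\to H^0).$$

The suffix $[s,T]$ indicates a shorter time interval. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $H^0=L_2(\mathbf R^n)$, and $w(t)$ means $w(\cdot,t)$.

With $A(t)g=f(t)\cdot\nabla g$ and $A^*(t)g=-\operatorname{div}(f(t)g)$, consider the problems

$$\partial_t v+Av=-\varphi,\qquad v(T)=0, \tag{1.1}$$

$$\partial_t p=A^*p,\qquad p(s)=\rho, \tag{1.2}$$

on $[0,T]$ and $[s,T]$ respectively, where $\varphi\in X^1$ and $\rho\in H^1$. Solutions are sought in $X^1\cap\mathscr C^0$ on the relevant interval. The equations force the time derivative to be square integrable, so this amounts to seeking them in $\mathscr W_0$ and $\mathscr W_s$, where

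$$\mathscr W_s=W_2^1(\mathbf R^n\times(s,T))\subset X^1[s,T]\cap\mathscr C^0[s,T].$$

The operators $L:X_1^0\to\mathscr C^0$ and $\mathscr L_s^*:H^0\to\mathscr C^0[s,T]$ of [1] are the extensions by continuity of the solution maps $\varphi\mapsto v$ and $\rho\mapsto p$. Their existence is part of what we prove.

Two textbook facts are needed. To state them, put $f=0$ for $t\notin[0,T]$.

(i) The maps $Y_{s,t}(x)=y^{x,s}(t)$ are $C^1$ diffeomorphisms, satisfy $Y_{r,t}\circ Y_{s,r}=Y_{s,t}$, and are Lipschitz jointly in $(x,s,t)$. Their derivatives solve the variational equation ([5], Chap. 2), so their Jacobians are given by Liouville's formula

$$J_{s,t}(x)=\exp\int_s^t(\operatorname{div}f)(Y_{s,r}(x),r)\,dr. \tag{1.3}$$

Since $\operatorname{div}f$ is bounded and Lipschitz in $x$, both $J$ and $1/J$ are bounded and Lipschitz in $(x,s,t)$.

(ii) A bi-Lipschitz map $Q$ of $\mathbf R^N$ onto itself preserves null sets and Lebesgue measurable sets. If $D$ is open and $w\in W_2^1(D)$, then $w\circ Q\in W_2^1(Q^{-1}D)$, and the chain rule holds almost everywhere ([6], Theorem 2.2.2).

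Define

$$U_{s,t}g=g\circ Y_{s,t},\qquad U_{s,t}^*g=J_{t,s}\cdot(g\circ Y_{t,s}).$$

Interchanging $s$ and $t$ inverts each of these operators.

**LEMMA 1.1.** a) The operators $U_{s,t}$ and $U_{s,t}^*$ are mutually adjoint in $H^0$, have norm at most $\exp|\int_s^t\delta_f|$, and are strongly continuous in $(s,t)$. They are also uniformly bounded as operators in $H^1$.

b) For fixed $s\in[0,T)$, each of the transformations $w(t)\mapsto U_{s,t}w(t)$ and $w(t)\mapsto U_{t,s}^*w(t)$ is a bijection of $\mathscr W_s$, and

$$\partial_t[U_{s,t}w]=U_{s,t}(\partial_tw+Aw),\qquad \partial_t[U_{t,s}^*w]=U_{t,s}^*(\partial_tw-A^*w). \tag{1.4}$$

**THEOREM 1.1.** Let $\varphi\in X_1^0$ be Lebesgue measurable. For every $s$, the integral (0.2) converges absolutely for almost all $x$, and defines an element of $H^0$ depending only on the equivalence class of $\varphi$. The function $V$ is Lebesgue measurable in $(x,s)$, belongs to $\mathscr C^0$, satisfies (0.3), and equals $L\varphi$.

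**THEOREM 1.2.** Let $\rho\in H^0$. Then $p=\mathscr L_s^*\rho$ is given by $p(t)=U_{s,t}^*\rho$, and

$$(V(s),\rho)=\int_s^T(\varphi(t),p(t))\,dt\qquad(\varphi\in X_1^0). \tag{1.5}$$

If a random vector $a$ has density $\rho$, then $y^{a,s}(t)$ has density $p(t)$ for every $t\in[s,T]$. If $\rho\in H^1$, then for every such $t$,

$$\|p(t)\|_{H^1}\le C\|\rho\|_{H^1},\qquad p(t)=\rho+\int_s^tA^*(r)p(r)\,dr\quad\text{in }H^0. \tag{1.6}$$

*Proof of Lemma 1.1.* a) The substitution $x'=Y_{s,t}(x)$ gives

$$\|U_{s,t}g\|^2=\int g^2J_{t,s}\,dx',\qquad (U_{s,t}g,\rho)=(g,U_{s,t}^*\rho).$$

The norm bound now follows from (1.3). For $g\in C_c^\infty(\mathbf R^n)$, the functions $U_{s,t}g$ and $U_{s,t}^*g$ are continuous in $(x,s,t)$, vanish for $x$ outside a fixed ball, and satisfy

$$|\nabla U_{s,t}g|\le C\,U_{s,t}|\nabla g|,\qquad |\nabla U_{s,t}^*g|\le C\,U_{t,s}(|g|+|\nabla g|)$$

almost everywhere. This proves continuity in $H^0$ and the $H^1$ bounds for such $g$. The general case follows by density.

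b) The map $Q_s(x,t)=(Y_{s,t}(x),t)$ has inverse $(Y_{t,s}(x),t)$, so it is bi-Lipschitz, and it preserves the strip $\mathbf R^n\times(s,T)$. The two transformations are $w\mapsto w\circ Q_s$ and $w\mapsto J_{s,t}\cdot(w\circ Q_s)$. They are bijections of $\mathscr W_s$ by (i) and (ii). Formulas (1.4) are the chain and product rules, because

$$\partial_tY_{s,t}=f\circ Q_s,\qquad \partial_tJ_{s,t}=J_{s,t}\cdot(\operatorname{div}f)\circ Q_s,\qquad -A^*w=Aw+w\operatorname{div}f.\qquad\square$$

*Proof of Theorem 1.1.* Apply (ii) to $Q_s$ and to the bi-Lipschitz map $(x,s,t)\mapsto(Y_{s,t}(x),s,t)$. It shows that the integrand of (0.2) is measurable in $(x,t)$ for every $s$, and also in $(x,s,t)$. It also shows that altering $\varphi$ on a null set alters the integrand only on a null set. By Minkowski's integral inequality and Lemma 1.1a,

$$\Big\|\int_s^T|U_{s,t}\varphi(t)|\,dt\Big\|\le\int_s^T\|U_{s,t}\varphi(t)\|\,dt\le\exp\Big(\int_s^T\delta_f\Big)\int_s^T\|\varphi(t)\|\,dt.$$

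This proves absolute convergence and (0.3). By Fubini's theorem, $V$ is measurable and

$$V(s)=\int_s^TU_{s,t}\varphi(t)\,dt\quad\text{in }H^0. \tag{1.7}$$

Strong continuity of $U$ and dominated convergence give $V\in\mathscr C^0$.

Now let $\varphi\in X^1$. By Lemma 1.1, $v$ solves (1.1) if and only if $w(t)=U_{0,t}v(t)$ lies in $\mathscr W_0$ and satisfies $\partial_tw=-U_{0,t}\varphi(t)$, $w(T)=0$. The only candidate is

$$w(t)=\int_t^TU_{0,r}\varphi(r)\,dr=U_{0,t}V(t),$$

and it lies in $\mathscr W_0$ by the $H^1$ bound for $U$. Thus $V$ is the unique solution of (1.1). Since $X^1$ is dense in $X_1^0$, estimate (0.3) shows that $L$ exists and that $L\varphi=V$ for all $\varphi\in X_1^0$. $\square$

*Proof of Theorem 1.2.* Let $\rho\in H^1$. By Lemma 1.1, $p$ solves (1.2) if and only if $U_{t,s}^*p(t)\equiv\rho$, that is, $p(t)=U_{s,t}^*\rho$. Together with the bounds in Lemma 1.1a, this gives (1.6), the existence of $\mathscr L_s^*$, and the same formula for $p$ for all $\rho\in H^0$.

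Taking the scalar product of (1.7) with $\rho$ gives (1.5). Finally, if $a$ has density $\rho$ and $g$ is the indicator of a bounded Borel set, then $Mg(y^{a,s}(t))=(U_{s,t}g,\rho)=(g,p(t))$. $\square$

**2. The Maximum Principle for a Nonsmooth Problem.** Fix a set $\Delta\subset\mathbf R^m$. Let $\mathscr U_0$ consist of the measurable nonrandom functions $u:[0,T]\to\mathbf R^m$ with $u(t)\in\Delta$ almost everywhere. For a random vector $a$, the problem is

$$\frac{dy}{dt}=f(y,u(t),t),\qquad y(0)=a, \tag{2.1}$$

$$\Phi[u]=M\int_0^T\varphi(y(t),u(t),t)\,dt\to\min,\qquad u\in\mathscr U_0. \tag{2.2}$$

We make two assumptions.

I. The function $f(x,u,t)$ is continuous in $t$. Its first and second $x$-derivatives exist and, like $f$ itself, are uniformly bounded. For each $u\in\mathscr U_0$, the field $f(x,u(t),t)$ is measurable.

II. For each $u\in\mathscr U_0$, the function $\varphi(x,u(t),t)$ is Lebesgue measurable and belongs to $X_1^0$.

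Conditions I and II of [1] are stronger. They also ask for continuity of $\partial f/\partial x$ in $t$, for a bound in II uniform over $\mathscr U_0$, and for a Lipschitz condition on $f$ in $u$, which ensures the measurability in I.

Part 1 applies to every admissible control. A hat marks the objects associated with a control $\hat u(\cdot)$, and a bar those associated with a constant control $\bar u\in\Delta$. For example, $\hat\varphi(x,t)=\varphi(x,\hat u(t),t)$ and $\bar f(x,t)=f(x,\bar u,t)$.

**THEOREM 2.1.** Suppose that $a$ has density $\rho_0\in W_2^1(\mathbf R^n)$ and that $\hat u$ is optimal in (2.1), (2.2). Then the optimal state has density $\hat p=\hat{\mathscr L}_0^*\rho_0\in X^1\cap\mathscr C^0$, and the function

$$\hat v(x,s)=\int_s^T\hat\varphi[\hat y^{x,s}(t),t]\,dt$$

equals $\hat L\hat\varphi\in\mathscr C^0$. For $\bar u\in\Delta$, let $\Theta_1$ and $\Theta_2(\bar u)$ be the sets of Lebesgue points in $[0,T]$ of

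$$h_1(t)=(\hat v(t),\hat A^*(t)\hat p(t))+(\hat\varphi(t),\hat p(t))\qquad\text{and}\qquad h_2(t)=(\bar\varphi(t),\hat p(t)),$$

respectively. At every $t\in\Theta_1\cap\Theta_2(\bar u)$, and hence almost everywhere,

$$\int_{\mathbf R^n}\{\hat v\operatorname{div}(\hat p\hat f)-\hat\varphi\hat p\}(x,t)\,dx\ \ge\ \int_{\mathbf R^n}\{\hat v\operatorname{div}(\hat p\bar f)-\bar\varphi\hat p\}(x,t)\,dx. \tag{2.3}$$

If $\bigcap_{\bar u\in\Delta}\Theta_2(\bar u)$ has full measure, then for almost every $t$, inequality (2.3) holds for all $\bar u\in\Delta$ at once.

*Proof of Theorem 2.1.* The assertions about $\hat p$ and $\hat v$ are contained in Theorems 1.1 and 1.2. By (1.6) and II, the functions $h_1$ and $h_2$ are integrable, so $\Theta_1$ and $\Theta_2(\bar u)$ have full measure. It therefore remains only to prove (2.3) on $\Theta_1\cap\Theta_2(\bar u)$.

For any control $u\in\mathscr U_0$, with state density $p$ and functional (0.2) denoted by $V$, identity (1.5) gives

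$$\Phi[u]=MV(a,0)=(V(0),\rho_0)=\int_0^T(\varphi(\cdot,u(t),t),p(t))\,dt. \tag{2.4}$$

Take $0\le\tau<s\le T$, and let $u$ equal $\bar u$ on $[\tau,s]$ and $\hat u$ elsewhere. Its state density is $\hat p$ on $[0,\tau]$. On $[\tau,s]$ it is

$$q=\bar{\mathscr L}_\tau^*\hat p(\tau),$$

a function that does not depend on $s$. After time $s$ the two controls agree. By (1.5), the interval $[s,T]$ therefore contributes $(\hat v(s),q(s))$ to (2.4) for $u$, and $(\hat v(s),\hat p(s))$ for $\hat u$. With $z=q-\hat p$, optimality gives

$$0\le\Phi[u]-\Phi[\hat u]=\int_\tau^s\{(\bar\varphi,q)-(\hat\varphi,\hat p)\}\,dt+(\hat v(s),z(s)). \tag{2.5}$$

By (1.6), $\bar A^*q$ and $\hat A^*\hat p$ are bounded in $H^0$, uniformly in $t$ and $\tau$, and

$$z(t)=\int_\tau^tz'(r)\,dr,\qquad z'=\bar A^*q-\hat A^*\hat p.$$

In particular, $\|z'(t)\|\le C$ and $\|z(t)\|\le C(t-\tau)$. Inserting the integral for $z(s)$ in (2.5) and regrouping, we get

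$$0\le\int_\tau^s\{(\hat v,\bar A^*q)+h_2-h_1\}\,dt+R,\qquad R=\int_\tau^s\{(\bar\varphi(t),z(t))+(\hat v(s)-\hat v(t),z'(t))\}\,dt. \tag{2.6}$$

Since $\bar\varphi\in X_1^0$ and $\hat v\in\mathscr C^0$,

$$\frac{|R|}{s-\tau}\le C\int_\tau^s\|\bar\varphi(t)\|\,dt+C\max_{\tau\le t\le s}\|\hat v(s)-\hat v(t)\|\to0\qquad\text{as }s-\tau\to0. \tag{2.7}$$

The term $(\hat v,\bar A^*q)$ in (2.6) is continuous in $t$. Indeed, for $g\in C_c^\infty(\mathbf R^n)$,

$$(g,\bar A^*(t)q(t))=(\bar f(t)\cdot\nabla g,\,q(t)).$$

Both factors on the right are continuous in $H^0$, the first by I and dominated convergence. Being bounded in $H^0$, the function $\bar A^*q$ is thus weakly continuous, while $\hat v$ is strongly continuous.

Now let $\tau\in\Theta_1\cap\Theta_2(\bar u)$, $\tau<T$. Divide (2.6) by $s-\tau$ and let $s\downarrow\tau$. Since $q(\tau)=\hat p(\tau)$, the limit is

$$0\le(\hat v(\tau),\bar A^*(\tau)\hat p(\tau))+h_2(\tau)-h_1(\tau),$$

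which is (2.3) at $t=\tau$.

If $T$ is a one-sided Lebesgue point of $h_1$ and $h_2$, take $s=T$ and let $\tau\uparrow T$ instead. Since $|(\hat v(t),\bar A^*(t)q(t))|\le C\|\hat v(t)\|$ and $\hat v(T)=0$, we obtain $0\le h_2(T)-h_1(T)$. This is (2.3) at $t=T$. $\square$

Apart from optimality, the proof uses only that $\hat f$ satisfies the hypotheses of Part 1 and that $\hat\varphi\in X_1^0$. It therefore applies unchanged to the relaxed optimal controls of Theorem 2.3 in [1].

## LITERATURE CITED

1. N. G. Dokuchaev, "Integral estimates for ordinary differential equations and their application to nonsmooth optimal-control problems," Differents. Uravn., 27, No. 10, 1679–1691 (1991); English translation: Differ. Equ., 27, No. 10, 1181–1191 (1991); arXiv:1010.6123.
2. N. Pogodaev, "Optimal control of continuity equations," arXiv:1506.08932 (2015).
3. N. Pogodaev and M. Staritsyn, "Super-duality and necessary optimality conditions of order 'infinity' in optimal control theory," arXiv:2502.01274 (2025).
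4. N. Gaby and X. Ye, "Maximum principle of optimal probability density control," arXiv:2505.18362 (2025).
5. A. Bressan and B. Piccoli, Introduction to the Mathematical Theory of Control, AIMS, Springfield (2007).
6. W. P. Ziemer, Weakly Differentiable Functions, Springer, New York (1989).
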